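\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Correlated Noise for Overlapping Groups of Counting Queries}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how far correlated noise can reduce the error for counting queries that are arranged in overlapping groups. Each data point contributes to one group of at most $d$ queries, each query lies in at most $\Delta$ groups, and privacy is under the add/remove relation. For $\Delta=1$, Lebeda reduced the scale of Gaussian noise from $\sqrt d$ to $(\sqrt d+1)/2$.

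For $\eps$-differential privacy with $\eps$ fixed, $d\to\infty$ and $(\ln\Delta)/d\to c$, we show that the optimal mean squared error per query is $(v(c)+o(1))d^2/\eps^2$ for the worst arrangement of groups and datasets of unbounded size. The function $v$ is given by a one-dimensional variational formula, and the lower bound holds for all mechanisms. The Laplace mechanism has constant $2$. We prove that $v(0)=1/12$, and that $v(c)=2$ if and only if $c\ge 2-\gamma$, where $\gamma$ is Euler's constant.

For Gaussian noise the threshold is linear rather than exponential. Scale $(\sqrt d+\sqrt\Delta)/2$ always suffices, but for the worst arrangement with $\Delta\ge d$ no covariance matrix improves on $\sqrt d$ by a constant factor.
\end{abstract}

\section{Introduction}

The usual way to release many counts under differential privacy is to bound the number $d$ of counts that one person can affect and then perturb every count independently. The Laplace mechanism does this with variance $2d^2/\eps^2$ under $\eps$-differential privacy. The Gaussian mechanism uses variance $d/\mu^2$ under $\mu$-Gaussian differential privacy. Many algorithms are built from these two mechanisms and inherit their constants.

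Lebeda~\cite{Leb} showed that independent noise is wasteful under the add/remove relation, because adding a person moves all counts in the same direction. For $d$ counting queries, one Gaussian sample shared by all counts brings the standard deviation down to $(\sqrt d+1)/(2\mu)$. The same holds when the queries are partitioned into groups of size $d$ and each person contributes to one group. That paper ends by suggesting several further directions, among them groups that overlap and pure differential privacy.

Overlap is the normal case when the counts are indexed by time or place. Suppose that we count the visitors to each cell of a square grid, and that each person reports a walk through at most $d$ cells. The groups are the possible walks, and a cell lies in up to $d\,4^{d-1}$ of them. One shared sample per group would add an enormous amount of noise. It is not clear whether any kind of correlation can help.

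Our main result says exactly how much overlap can be tolerated under pure differential privacy. Let $\OPT_\eps(d,\Delta)$ be the optimal mean squared error per query for the worst family of groups of size at most $d$ in which every query lies in at most $\Delta$ groups. The number of queries and the size of the dataset are unrestricted.

\medskip\noindent
\textsc{Theorem~\ref{thm:main} (simplified).}
\textit{Fix $\eps>0$, and let $d\to\infty$ with $(\ln\Delta)/d\to c$. Under the add/remove relation,
\[
\OPT_\eps(d,\Delta)=(v(c)+o(1))\,d^2/\eps^2 .
\]
The function $v$ increases continuously and strictly from $v(0)=1/12$ to $v(2-\gamma)=2$, and it equals $2$ from there on. Here $\gamma=0.5772\ldots$ is Euler's constant.}
\medskip

So for every family with subexponential overlap we can improve on the Laplace variance $2d^2/\eps^2$ by a factor approaching $24$. Some constant-factor improvement is possible for every family with overlap at most $a^d$, provided that $a<e^{2-\gamma}=4.148\ldots$. Walks in the grid fall just below this threshold. From the threshold on, no mechanism improves on independent Laplace noise by a constant factor for all families.

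The idea behind the upper bound is as follows. With independent noise, the privacy loss of a data point is roughly a sum of $d$ independent terms, one for each query in its group. In the worst case the data point picks up all the positive terms or all the negative terms, but it cannot pick up both. This is the one-sided structure that Lebeda uses. The largest of $e^{cd}$ such sums is controlled by a large deviation bound, and we calibrate the noise to that bound. Pure privacy must also hold for atypical outputs, and with many queries some group is almost always atypical. We repair this by stretching the noise density by a small number of shared random amounts. Log-concavity shows that the stretching has a negligible effect on the error. We make no claim about the time needed to sample this noise.

Gaussian noise behaves very differently. A direct extension of Lebeda's mechanism has standard deviation at most $(\sqrt d+\sqrt\Delta)/(2\mu)$. We show that this is asymptotically optimal among Gaussian mechanisms, for the worst family, when $d/\Delta$ is a fixed perfect square. The worst family allows the full factor of $2$ exactly when $\Delta=o(d)$, and it allows no constant factor once $\Delta\ge d$. For instance, if the groups are the lines of a large affine plane of prime order, then correlation gains nothing to first order for Gaussian noise. It still gains a factor of $24$ in variance under pure privacy.

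We give the mechanism in Section~\ref{sec:algo} and the matching lower bound in Section~\ref{sec:lower}. Section~\ref{sec:other} treats Gaussian noise and the case in which every set of $d$ queries is a group. Related work and open problems are in Sections~\ref{sec:related} and~\ref{sec:conclusion}.

\section{Preliminaries}

\textit{Setup.}
There are $N$ queries. A \emph{$(d,\Delta)$-family} is a nonempty collection $\cF$ of nonempty subsets of $[N]=\{1,\dots,N\}$, called groups, such that each group has at most $d$ elements and each query lies in at most $\Delta$ groups. A \emph{data point} is a vector in $[0,1]^N$ whose support is contained in some group. A dataset $X$ is a finite sequence of data points, and $f(X)$ is their sum. Two datasets are neighbors if one results from the other by removing one data point. The \emph{error} of a mechanism $\cM$ is
\[
\sup_X \frac1N\,\E\|\cM(X)-f(X)\|_2^2 .
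\]
All our lower bounds use only data points in $\{0,1\}^N$. We write $a_+=\max(a,0)$ and $a_-=\max(-a,0)$. Asymptotic notation refers to $d\to\infty$ with the privacy parameter fixed.

\begin{definition}[Pure differential privacy~\cite{DMNS}]
A mechanism $\cM$ is $\eps$-DP if $\Pr[\cM(X)\in E]\le e^\eps\Pr[\cM(X')\in E]$ for all neighbors $X,X'$ and all measurable sets $E$.
\end{definition}

Let $\OPT_\eps(\cF)$ be the infimum of the error over all $\eps$-DP mechanisms. Let $\OPT_\eps(d,\Delta)$ be its supremum over all $N$ and all $(d,\Delta)$-families. The Laplace mechanism shows that $\OPT_\eps(\cF)\le 2\min(d,N)^2/\eps^2$.

\medskip\noindent\textit{The constant.}
Let $\cP$ be the set of probability densities $p=e^{-V}$ on $\R$ with $V$ even, convex and Lipschitz. The \emph{score} of $p$ is the bounded nondecreasing function $s=V'$, defined almost everywhere. We write $\E_p$ when $s$ is evaluated at a sample from $p$.

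\begin{definition}\label{def:v}
For $c\ge0$ and $p\in\cP$ let
\[
\kappa_c(p)=\inf_{\theta>0}\frac{c+\ln\E_p\, e^{\theta s_+}}{\theta},
\qquad
v(c)=\inf_{p\in\cP}\ \kappa_c(p)^2\,\Var(p).
\]
\end{definition}

We use three standard facts.

\begin{lemma}[Pr\'ekopa~\cite{Pre}]\label{lem:prekopa}
If $\phi(z,t)$ is jointly log-concave, then $t\mapsto\int\phi(z,t)\,dz$ is log-concave.
\end{lemma}

\begin{lemma}[Entropy inequality, see~\cite{BLM}]\label{lem:dv}
If $g\ge0$ is a random variable with $\E g=1$ and $H$ is bounded, then $\E[gH]\le\E[g\ln g]+\ln\E e^{H}$.
\end{lemma}

\begin{lemma}[Moment comparison~\cite{BMP}]\label{lem:moment}
If $Z$ has an even log-concave density on $\R$, then $\E Z^4\le6(\E Z^2)^2$.
\end{lemma}

\section{Algorithm}\label{sec:algo}

Fix $p\in\cP$ with score $s$, and let $\pi(z)=\prod_{i=1}^Np(z_i)$. Split $\cF$ into nonempty classes $\cF_1,\dots,\cF_M$. Let $K_j$ be the convex hull of the vectors $\pm x/d$, where $x$ ranges over the data points supported in a group of $\cF_j$. The \emph{load} of class $j$ is $\E_\pi h_j$, where
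\[
h_j(z)=\max_{u\in K_j}\sum_{i=1}^N u_is(z_i)
=\frac1d\max_{S\in\cF_j}\max\Big\{\sum_{i\in S}s(z_i)_+,\ \sum_{i\in S}s(z_i)_-\Big\}.
\]
For $t\in[0,\infty)^M$ we write $|t|=\sum_jt_j$ and define
\[
K(t)=t_1K_1+\dots+t_MK_M,\qquad
\phi_t(z)=\max_{u\in K(t)}\pi(z-u),\qquad
F(t)=\ln\int\phi_t(z)\,dz .
\]
Thus $\phi_t$ is the product density stretched by $t_j$ in the directions of class $j$. Every $u\in K(t)$ has $\|u\|_1\le|t|$, so
\begin{equation}\label{eq:sandwich}
\pi\le\phi_t\le e^{\|s\|_\infty|t|}\,\pi .
\end{equation}
Algorithm~\ref{alg:pure} draws the amounts of stretching together with the noise. The Laplace samples serve only to cut off very large errors.

\begin{algorithm}[ht]
\caption{Stretched product noise}\label{alg:pure}
\KwIn{Dataset $X$. Parameters $\eps,A>0$, $\eta\in(0,1)$, $p\in\cP$, and classes of load at most $1-\eta$.}
\KwOut{A $(1+\eta)\eps$-DP estimate of $f(X)$.}
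Sample $(t,Z)\in[0,\infty)^M\times\R^N$ with density proportional to $e^{-|t|}\phi_t(z)$\;
\ForEach{$i\in[N]$}{
Sample $Y_i$ from the Laplace distribution with scale $1/\eta$\;
Let $\hat Z_i$ be the point of $[Y_i-A,\,Y_i+A]$ closest to $Z_i$\;
}
\Return $f(X)+(d/\eps)\hat Z$\;
\end{algorithm}

The first lemma shows that a bound on the \emph{expectation} of each $h_j$ controls all classes simultaneously, however they overlap.

\begin{lemma}\label{lem:stretch}
The density in the first step of Algorithm~\ref{alg:pure} can be normalized, and $\E|t|\le2M/\eta$.
\end{lemma}

\begin{proof}
The set $\{(u,t):t\ge0,\ u\in K(t)\}$ is convex and $\pi$ is log-concave. Hence $\phi_t(z)$ is jointly log-concave, and $F$ is concave by Lemma~\ref{lem:prekopa}. Also $F(0)=0$. Convexity of $V$ gives $\pi(z-u)\le\pi(z)\exp(\sum_iu_is(z_i))$, and so $\phi_t\le\pi\exp(\sum_jt_jh_j)$. For $0<\lambda<1$ we get
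\[
F(t)\le\frac{F(\lambda t)}\lambda\le\frac1\lambda\ln\E_\pi\exp\Big(\lambda\sum_jt_jh_j\Big).
\]
The functions $h_j$ are bounded, so letting $\lambda\to0$ gives $F(t)\le\sum_jt_j\E_\pi h_j\le(1-\eta)|t|$.

The marginal density of $t$ is proportional to $e^{-G(t)}$, where $G(t)=|t|-F(t)\ge\eta|t|$. It is therefore integrable. Since $G$ is convex and $G(0)=0$,
\[
\int e^{-G(t)/2}\,dt\le\int e^{-G(t/2)}\,dt=2^M\int e^{-G(t)}\,dt .
\]
This says that $\E e^{G(t)/2}\le2^M$. Jensen's inequality gives $\eta\,\E|t|\le\E G(t)\le2M$.
\end{proof}

\begin{lemma}\label{lem:privacy}
Algorithm~\ref{alg:pure} is $(1+\eta)\eps$-DP.
\end{lemma}

\begin{proof}
Let $x$ be a data point supported in a group of class $j$, and let $y=\pm\eps x/d$. Then $y\in\eps K_j$, so $\phi_{t+\eps e_j}(z+y)\ge\phi_t(z)$. Therefore
\[
\int e^{-|t|}\phi_t(z+y)\,dt\ge\int e^{-|t|-\eps}\phi_{t+\eps e_j}(z+y)\,dt\ge e^{-\eps}\int e^{-|t|}\phi_t(z)\,dt .
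\]
This holds for both signs, so $f(X)+(d/\eps)Z$ is $\eps$-DP. The Laplace mechanism $f(X)+(d/\eps)Y$ is $\eta\eps$-DP. The output is a function of these two independent releases, and the claim follows by composition.
\end{proof}

\begin{lemma}\label{lem:error}
The error of Algorithm~\ref{alg:pure} is at most
\[
\frac{d^2}{\eps^2}\bigg(\Var(p)+4A^2\sqrt{\frac{\|s\|_\infty M}{\eta N}}+4\,\E\big[Y_1^2\,\mathbf 1\{|Y_1|>A\}\big]\bigg).
\]
\end{lemma}

\begin{proof}
If $|Y_i|\le A$, then $[Y_i-A,Y_i+A]$ contains $0$ and $|\hat Z_i|\le\min(|Z_i|,2A)$. Otherwise $|\hat Z_i|\le2|Y_i|$, which accounts for the last term. It remains to bound the expectation of $H(Z)=\sum_i\min(Z_i^2,4A^2)$.

Given $t$, the density of $Z$ is $e^{-F(t)}\phi_t$. By~\eqref{eq:sandwich} we have $F(t)\ge0$, and the relative entropy of this density with respect to $\pi$ is at most $\|s\|_\infty|t|$. Under $\pi$ the $N$ terms of $H$ are independent and lie in $[0,4A^2]$. Lemma~\ref{lem:dv} and Hoeffding's lemma give, for every $\lambda>0$,
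\[
\E[H(Z)\mid t]\le N\Var(p)+\|s\|_\infty|t|/\lambda+2\lambda NA^4 .
\]
Now take the expectation over $t$, apply Lemma~\ref{lem:stretch}, and optimize $\lambda$.
\end{proof}

\begin{corollary}\label{cor:upper}
Fix $p\in\cP$ and $\beta>0$. Consider a sequence of families, each split into $M=o(N)$ classes of load at most $\beta+o(1)$. Then $\OPT_\eps(\cF)\le(\beta^2\Var(p)+o(1))d^2/\eps^2$.
\end{corollary}

\begin{proof}
Let $\eta<1/2$ and dilate $p$ by the factor $\beta/(1-2\eta)$. This divides the loads by the same factor, so they are eventually at most $1-\eta$. Run Algorithm~\ref{alg:pure} with $\eps/(1+\eta)$ in place of $\eps$, and apply Lemmas~\ref{lem:privacy} and~\ref{lem:error}. Take the limit along the sequence, then let $A\to\infty$, and then let $\eta\to0$.
\end{proof}

\begin{lemma}\label{lem:upper}
If $(\ln\Delta)/d\to c<\infty$, then $\OPT_\eps(d,\Delta)\le(v(c)+o(1))d^2/\eps^2$.
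\end{lemma}

\begin{proof}
Take any sequence of $(d,\Delta)$-families. When $N\le\sqrt d$ the Laplace mechanism has error $o(d^2)$, so assume that $N>\sqrt d$. There are at most $N\Delta$ groups. Split them arbitrarily into $M\le N/d+1=o(N)$ classes of at most $d\Delta$ groups each.

Fix $p\in\cP$ and $\theta>0$. Bounding the maximum by a sum gives $\E_\pi e^{\theta dh_j}\le2d\Delta\,(\E_pe^{\theta s_+})^d$. By Jensen's inequality every load is at most $(c+\ln\E_pe^{\theta s_+})/\theta+o(1)$. Apply Corollary~\ref{cor:upper} and take the infimum over $\theta$ and $p$.
\end{proof}

\section{Lower bound}\label{sec:lower}

We now start from an arbitrary mechanism and extract a density $p\in\cP$ from it. The first step is a reduction to additive noise. Reductions of this kind are known~\cite{BDKT}, and we prove the version that we need. This is the step that uses datasets of unbounded size.

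\begin{lemma}\label{lem:additive}
Suppose that some $\eps$-DP mechanism has error $\sigma^2<\infty$ on datasets of binary data points. Then there is a random vector $Z$ with an even density $P$ such that $\E\|Z\|_2^2\le N(\sigma+1)^2$ and
\[
P(z+u)\ge e^{-\eps L}P(z)
\]
for all $z\in\R^N$, all $S_1,\dots,S_L\in\cF$ and all $u$ with $0\le u\le\mathbf 1_{S_1}+\dots+\mathbf 1_{S_L}$.
\end{lemma}

\begin{proof}
Let $U$ be the finite set of binary data points. Identify a histogram $a\in\mathbb Z_{\ge0}^U$ with the corresponding sorted dataset. Let $[z]=\lfloor z+1/2\rfloor$, applied to each coordinate, and let $q_a$ be the distribution of $[\cM(a)]-f(a)$ on $\mathbb Z^N$. By privacy, $q_{a+e_x}(z)$ and $q_a(z+x)$ are within a factor $e^\eps$ of each other for every $x\in U$.

Average $q_a$ over $a\in\{1,\dots,n\}^U$. Shifting this box by $e_x$ changes each averaged probability by at most $1/n$. The averages have second moment at most $N(\sigma+1/2)^2$, so a subsequence converges as $n\to\infty$ to a distribution $q$ with the same bound. In the limit, $q(z)$ and $q(z+x)$ are within a factor $e^\eps$ for all $z\in\mathbb Z^N$ and $x\in U$.

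Put $P(z)=(q([z])+q([-z]))/2$. This density satisfies the moment bound. For any data point $x$ and any $z\in\R^N$ we have $[z+x]-[z]\in U$, so $P(z+x)\ge e^{-\eps}P(z)$. Finally, $u$ is a sum of $L$ data points.
\end{proof}

Next we pull the sorted coordinates of $Z$ apart. This expands volume, while Lemma~\ref{lem:additive} limits how much the density can drop. The drop depends on how many groups are needed to cover the displacement.

\begin{definition}
Fix $m$. Consider families $\cF_d$ with groups of size at most $d$ on $N=mb+1$ queries, where $b=b(d)\to\infty$. A vector $w\in[0,\infty)^m$ is \emph{coverable} if the following holds uniformly over all disjoint sets $B_1,\dots,B_m\subset[N]$ of size $b$. There is a list of at most $(1+o(1))b/\sqrt d$ groups, with repetitions allowed, such that each element of each $B_k$ lies in at least $(1-o(1))w_k\sqrt d$ of them.
\end{definition}

\begin{lemma}\label{lem:extract}
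Let $m>25$ be even, and suppose that $(1/m,\dots,1/m)$ is coverable. Then there is a density $p\in\cP$ whose score is distributed uniformly over a list $s_0\le\dots\le s_m$ with $s_0<0$, such that:
\begin{enumerate}
\item[(i)] $\liminf_{d}\ (\eps/d)^2\,\OPT_\eps(\cF_d)\ge(1-5/\sqrt m)\Var(p)$.
\item[(ii)] $\sum_{k=1}^mw_k(s_k)_+\le1$ for every coverable $w$ in which $w_k$ is a nondecreasing function of $s_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
Pass to a subsequence along which the limit inferior in (i) is attained, and call it $E^*\le2$. Apply Lemma~\ref{lem:additive} to mechanisms with error at most $\OPT_\eps(\cF_d)+1$. Sort the coordinates of $Z$ as $Z_{(0)}<\dots<Z_{(mb)}$, and put $R_k=Z_{(kb)}$ for $0\le k\le m$. Let $B_k$ be the set of coordinates with rank in $((k-1)b,kb]$. Along a further subsequence the limits
\[
\ell_k=\lim\frac\eps d\,\E[R_k-R_{k-1}]\in[0,\infty],\qquad k\in[m],
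\]
exist. Since $P$ is even, $\ell_k=\ell_{m+1-k}$ and $\E R_{m/2}=0$. For $k>m/2$ let $y_k=\ell_{m/2+1}+\dots+\ell_k$. Each of the $b$ order statistics that follow $R_k$ has mean at least $\E R_k\ge0$. Together with symmetry this gives
\begin{equation}\label{eq:moment}
E^*\ge\frac2m\sum_{k=m/2+1}^{m-1}y_k^2 .
\end{equation}
In particular $\ell_2,\dots,\ell_{m-1}$ are finite.

\smallskip\noindent\textit{Expanding the gaps.}
Let $w$ be coverable with $0=w_0\le w_1\le\dots\le w_m$. Let $a_k=(1-o(1))w_k\sqrt d$ and $L=(1+o(1))b/\sqrt d$ be the quantities in the definition, with the same factor $1-o(1)$ for all $k$. For a vector $z$ with distinct coordinates, define $T(z)$ by applying to every coordinate the piecewise linear function that maps $R_k(z)$ to $R_k(z)+a_k$ for $0\le k\le m$.

The map $T$ preserves the order of the coordinates. So the points $R_k(z)$, and then $z$, can be recovered from $T(z)$, which means that $T$ is injective. It is smooth for each ordering of the coordinates. If we list the coordinates $R_0,\dots,R_m$ first, its Jacobian matrix is triangular, with
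\[
\det DT=\prod_{k=1}^m\Big(1+\frac{a_k-a_{k-1}}{R_k-R_{k-1}}\Big)^{b-1}.
\]
The smallest coordinate stays fixed, and a coordinate in $B_k$ moves up by at most $a_k$. Hence $P(T(z))\ge e^{-\eps L}P(z)$, and
\[
1\ge\int P(T(z))\det DT(z)\,dz\ge e^{-\eps L}\,\E\det DT(Z).
\]
Apply Jensen's inequality to the logarithm, and then to the convex functions $r\mapsto\ln(1+a/r)$. We get
\[
(b-1)\sum_{k=1}^m\ln\Big(1+\frac{a_k-a_{k-1}}{\E[R_k-R_{k-1}]}\Big)\le\eps L .
\]
Dividing by $\eps b/\sqrt d$ and taking the limit yields
\begin{equation}\label{eq:gaps}
\sum_{k=1}^m\frac{w_k-w_{k-1}}{\ell_k}\le1,
\end{equation}
where terms with $w_k=w_{k-1}$ are omitted. Every vector of the form $(0,\dots,0,1/m,\dots,1/m)$ is coverable, so all $\ell_k$ are positive.

\smallskip\noindent\textit{The density.}
Let $J_k=1/\ell_k$ for $k\in[m]$, and let $J_0=J_{m+1}=0$. Let $\bar J$ be the least concave function on $[0,m+1]$ with $\bar J(k)\ge J_k$ for all $k$. It is piecewise linear, symmetric, zero at the endpoints and positive in between. For $0<u<1$ define
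\[
I(u)=\frac{\bar J((m+1)u)}{m+1},\qquad Q(u)=\int_{1/2}^u\frac{du'}{I(u')}.
\]
Then $Q$ maps $(0,1)$ onto $\R$. Let $p$ be the density with quantile function $Q$. Since $p(Q(u))=I(u)$, the score at $Q(u)$ is $-I'(u)$. On the cell $k<(m+1)u<k+1$ it equals $s_k=\bar J(k)-\bar J(k+1)$. These values are nondecreasing and $s_0<0$. Thus $p\in\cP$.

To prove (ii), set $w_k$ to zero whenever $s_k\le0$. The vector remains coverable and remains a nondecreasing function of $s_k$, now also for $k=0$. If $w_k\ne w_{k-1}$, then $s_k\ne s_{k-1}$. In that case $k$ is a corner of $\bar J$, and so $\bar J(k)=J_k$. Summation by parts and~\eqref{eq:gaps} give
\[
\sum_{k=1}^mw_ks_k=\sum_{k=1}^m(w_k-w_{k-1})\bar J(k)=\sum_{k=1}^m(w_k-w_{k-1})J_k\le1 .
\]

To prove (i), note that $I$ is nonincreasing on $[1/2,1]$. For $m/2\le k\le m-2$, the function $Q$ increases by at most $1/\bar J(k+1)\le\ell_{k+1}$ on the part of cell $k$ to the right of $1/2$. So $0\le Q\le y_{k+1}$ there. By symmetry and~\eqref{eq:moment}, the integral of $Q^2$ over all but the first two and last two cells is at most $E^*$. By Cauchy--Schwarz and Lemma~\ref{lem:moment}, these four cells contribute at most $\sqrt{24/(m+1)}\,\Var(p)$. Since $\Var(p)=\int_0^1Q^2$, we obtain (i).
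\end{proof}

The hard families are random. For a probability vector $w\in\R^m$, let $D(w)=\sum_kw_k\ln(mw_k)$.

\begin{lemma}\label{lem:cover}
Fix $m$, and let $(\ln\Delta)/d\to c<\infty$. There is a sequence of $(d,\Delta)$-families for which the uniform vector, and every positive probability vector $w$ with $D(w)<c$, is coverable.
\end{lemma}

\begin{proof}
If $c=0$, take $b=\lfloor(d-1)/m\rfloor$ and the single group $[N]$, repeated $\lceil\sqrt d/m\rceil$ times in the list.

If $c>0$, take $b=d^2$ and $L=\lceil d^{3/2}\rceil$. Draw $\Delta$ independent uniform strings from $[N]^d$, and let the groups be their sets of symbols. This is a $(d,\Delta)$-family. Fix $B_1,\dots,B_m$ and a vector $n$ of nonnegative integers with sum $d$ such that $D(n/d)\le(\ln\Delta)/d-d^{-1/2}$. Say that a string \emph{matches} if it has exactly $n_k$ entries in $B_k$ for every $k$. By the standard estimate for multinomial probabilities, this has probability at least
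\[
(1-1/N)^d(d+1)^{-m}e^{-dD(n/d)}\ge\frac{e^{\sqrt d}}{2(d+1)^m\Delta}.
\]

Form $d^3$ disjoint batches of $\lfloor\Delta/d^3\rfloor$ strings. The expected number of matches in a batch grows faster than any polynomial in $d$, so a batch has at least $L$ matches with probability $1-o(1)$. Given this, its first $L$ matches are independent and uniform among all matching strings. The number of them that contain a given element of $B_k$ is binomial with mean $L(1-(1-1/b)^{n_k})$. This mean lies between $Ln_k/b-1$ and $2\sqrt d$. By a Chernoff bound, the number is below $Ln_k/b-d^{1/3}$ with probability $\exp(-\Omega(d^{1/6}))$. So for large $d$, with probability at least $1/2$, a batch provides $L$ groups that cover every element of every $B_k$ at least $Ln_k/b-d^{1/3}$ times.

All batches fail with probability at most $2^{-d^3}$. There are only $e^{O(d^2)}$ choices of $B_1,\dots,B_m$ and $n$, so some family succeeds for all of them. Given $w$ with $D(w)<c$, choose $n_k=w_kd+O(1)$. This vector is admissible for large $d$, and $Ln_k/b-d^{1/3}=(1-o(1))w_k\sqrt d$.
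\end{proof}

\begin{lemma}\label{lem:lower}
If $(\ln\Delta)/d\to c<\infty$, then $\OPT_\eps(d,\Delta)\ge(v(c)-o(1))d^2/\eps^2$.
\end{lemma}

\begin{proof}
Apply Lemma~\ref{lem:extract} to the families of Lemma~\ref{lem:cover}. It suffices to show that $\kappa_c(p)\le1$. Then $\Var(p)\ge v(c)$, and we let $m\to\infty$ in part (i).

Let $\Lambda(\theta)=\ln\big(\frac1m\sum_{k=1}^me^{\theta(s_k)_+}\big)$ for $\theta\ge0$. This average omits only the smallest score, so $\Lambda(\theta)\ge\ln\E_pe^{\theta s_+}$. Let $w^\theta$ be the probability vector proportional to $e^{\theta(s_k)_+}$. Then
\[
\sum_kw^\theta_k(s_k)_+=\Lambda'(\theta),\qquad D(w^\theta)=\theta\Lambda'(\theta)-\Lambda(\theta).
\]
By part (ii), $\Lambda'(\theta)\le1$ whenever $\theta=0$ or $D(w^\theta)<c$.

If $c=0$, then $\kappa_0(p)\le\Lambda'(0)\le1$. If $c>0$ and $D(w^\theta)<c$ for all $\theta$, then $\Lambda(\theta)\le\theta$, and we let $\theta\to\infty$. Otherwise let $\theta>0$ be the first point with $D(w^\theta)=c$. Then $\kappa_c(p)\le(c+\Lambda(\theta))/\theta=\Lambda'(\theta)$, which is at most $1$ by continuity.
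\end{proof}

\subsection{When the Laplace mechanism becomes optimal}

It remains to understand $v$. We compare an arbitrary $p\in\cP$ with a reference distribution. The uniform reference in the next lemma is used in Section~\ref{sec:density}.

\begin{lemma}\label{lem:reference}
Let $W$ be standard Laplace or uniform on $[-1,1]$, with variance $\sigma^2$. For $w>0$ let $g(w)=w+w^2/2$ in the first case and $g(w)=(3w-w^3)/6$ in the second. Let $g(w)=0$ for $w\le0$. For $p\in\cP$, let $\psi$ be the increasing map such that $Z=\psi(W)$ has density $p$. Then
\[
\E[g(W)s(Z)]\ge\frac{\sigma^3}{2\sqrt{\Var(p)}} .
\]
\end{lemma}

\begin{proof}
Let $r$ be the density of $W$. All unmarked integrals are over the positive part of its support. In both cases $g'(w)r(w)=\int_w^\infty x\,r(x)\,dx$. The map $\psi$ is odd, so Fubini's theorem gives
\[
\int g'r=\frac{\sigma^2}2,\qquad\int g'r\,\psi'=\frac{\E[WZ]}2\le\frac{\sigma\sqrt{\Var(p)}}2 .
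\]
We have $sp=-p'$ and $p(\psi(w))\psi'(w)=r(w)$. Integration by parts gives
\[
\E[g(W)s(Z)]=\int g'(w)\,p(\psi(w))\,dw=\int g'r/\psi' .
\]
The boundary terms vanish because $g(0)=0$ and $p(\psi(w))\le\|s\|_\infty\Pr[W>w]$. The claim follows from the Cauchy--Schwarz inequality $(\int g'r)^2\le(\int g'r\psi')(\int g'r/\psi')$.
\end{proof}

\begin{lemma}\label{lem:values}
We have $v(0)=1/12$. Moreover, $v(c)<2$ for $c<2-\gamma$ and $v(c)=2$ for $c\ge2-\gamma$.
\end{lemma}

\begin{proof}
First, $\kappa_0(p)=\E_ps_+=p(0)$. A density bounded by $p(0)$ has variance at least $1/(12p(0)^2)$. Equality is approached by $p(z)\propto e^{-B(|z|-1)_+}$ as $B\to\infty$. So $v(0)=1/12$. The standard Laplace density has $s_+\le1$, which gives $v(c)\le2$ for all $c$.

Now let $W$ be standard Laplace, with $g$ as in Lemma~\ref{lem:reference}. The function $g(w)e^{-w}/2$ on $(0,\infty)$ is the average of the Gamma densities with shapes $2$ and $3$. In particular $\E g(W)=1$. Under this mixture, $\ln w$ has mean $\frac12(1-\gamma)+\frac12(\frac32-\gamma)=\frac54-\gamma$. The upper tail of the mixture at $w$ is $e^{-w}(w+2)^2/4$, so $\ln(1+w/2)$ has mean $\int_0^\infty e^{-w}(w+2)/4\,dw=\frac34$. Since $g(w)=w(1+w/2)$,
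\[
\E[g(W)\ln g(W)]=2-\gamma .
\]
If $c\ge2-\gamma$, then Lemmas~\ref{lem:dv} and~\ref{lem:reference} give $\kappa_c(p)\ge\E[g(W)s(Z)]\ge\sqrt{2/\Var(p)}$ for every $p\in\cP$. Hence $v(c)=2$.

If $c<2-\gamma$, we perturb the Laplace density. Let $\xi$ be $\ln g$ clipped to $[-B,B]$. It is nondecreasing. For $0<\lambda<1/B$, let $p_\lambda\in\cP$ have score $1+\lambda\xi(z)$ at $z>0$. Using $\int_w^\infty(z^2-2)e^{-z}dz=2g(w)e^{-w}$, we find that
\[
\frac{d}{d\lambda}\Var(p_\lambda)\Big|_{\lambda=0}
=-\int_0^\infty(z^2-2)e^{-z}\int_0^z\xi(w)\,dw\,dz=-4\,\E[g(W)\xi(W)].
\]
The choice $\theta=1/\lambda$ in Definition~\ref{def:v} gives, as $\lambda\to0$,
\[
\kappa_c(p_\lambda)\le1+\lambda\big(c+\ln\E[e^{\xi(W)}\mathbf 1\{W>0\}]\big)+o(\lambda).
\]
Therefore
\[
v(c)\le2+4\lambda\Big(c+\ln\E[e^{\xi(W)}\mathbf 1\{W>0\}]-\E[g(W)\xi(W)]\Big)+o(\lambda).
\]
As $B\to\infty$, the expression in parentheses tends to $c-(2-\gamma)<0$. Taking $B$ large and then $\lambda$ small gives $v(c)<2$.
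\end{proof}

We can now collect our results on pure differential privacy. We put $v(\infty)=2$.

\begin{theorem}\label{thm:main}
Fix $\eps>0$, and let $d\to\infty$ with $(\ln\Delta)/d\to c\in[0,\infty]$. Under the add/remove relation, and for datasets of unbounded size,
\[
\OPT_\eps(d,\Delta)=(v(c)+o(1))\,\frac{d^2}{\eps^2},
\]
with $v$ as in Definition~\ref{def:v}. The function $v$ is continuous, satisfies $v(0)=1/12$, is strictly increasing on $[0,2-\gamma]$, and equals $2$ on $[2-\gamma,\infty]$.
\end{theorem}

\begin{proof}
For finite $c$ the formula follows from Lemmas~\ref{lem:upper} and~\ref{lem:lower}. For $c=\infty$ it follows from the case $c=2-\gamma$, monotonicity in $\Delta$, and the Laplace mechanism. The function $\sqrt v$ is an infimum of increasing affine functions of $c$. So it is nondecreasing, concave and upper semicontinuous on $[0,\infty)$, and hence continuous. A nondecreasing concave function increases strictly until it reaches its maximum. Lemma~\ref{lem:values} gives the rest.
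\end{proof}

\section{Other settings}\label{sec:other}

\subsection{Gaussian noise}

A \emph{general Gaussian mechanism} outputs $f(X)+\mathcal N(0,\Sigma)$ for a fixed matrix $\Sigma$. We use two facts about $\mu$-Gaussian differential privacy ($\mu$-GDP)~\cite{DRS}. It is preserved by post-processing. For invertible $\Sigma$, adding $\mathcal N(0,\Sigma)$ to a sum is $\mu$-GDP if and only if $x^\top\Sigma^{-1}x\le\mu^2$ for every possible summand $x$.

Define $\sigma_\mu(d,\Delta)^2$ in the same way as $\OPT_\eps(d,\Delta)$, but with the infimum over $\mu$-GDP general Gaussian mechanisms. The upper bound uses Lebeda's embedding~\cite{Leb} with one extra coordinate per group.

\begin{lemma}\label{lem:gauss-upper}
For a $(d,\Delta)$-family, draw independent samples
\[
\eta_S\sim\mathcal N\Big(0,\frac{1+\sqrt{d/\Delta}}{4\mu^2}\Big)\quad(S\in\cF),\qquad
z_i\sim\mathcal N\Big(0,\frac{d+\sqrt{d\Delta}}{4\mu^2}\Big)\quad(i\in[N]).
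\]
Releasing $f(X)_i+z_i+\sum_{S\ni i}\eta_S$ for all $i$ is $\mu$-GDP. Each answer has standard deviation at most $(\sqrt d+\sqrt\Delta)/(2\mu)$.
\end{lemma}

\begin{proof}
Let $C=(d\Delta)^{1/4}$. Map a data point $x$ to $(2x-\mathbf 1_S,\ Ce_S)\in\R^N\times\R^{\cF}$, where $S$ is the first group that contains its support. The image has squared norm at most $d+C^2$. So it is $\mu$-GDP to release the sum of the images with independent noise of variance $(d+C^2)/\mu^2$. Call this release $y$. The values $y_i/2+\sum_{S\ni i}y_S/(2C)$ have the stated joint distribution. Each has variance at most $(d+C^2)(1+\Delta/C^2)/(4\mu^2)=(\sqrt d+\sqrt\Delta)^2/(4\mu^2)$.
\end{proof}

\begin{lemma}\label{lem:gauss-lower}
Let $k\ge1$ be an integer, and let $q$ be a prime or $1$. For $\Delta=q$ and $d=k^2q$,
\[
\sigma_\mu(d,\Delta)\ge\frac{\sqrt d+\sqrt\Delta}{2\mu}\Big(1-\frac{q-\sqrt q}{kq^2}\Big).
\]
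\end{lemma}

\begin{proof}
Place $k^2$ queries at each point of $\mathbb Z_q^2$, so that $N=k^2q^2$. For each of the $q^2$ non-vertical lines, the queries at its points form a group. This is a $(d,\Delta)$-family. Draw a binary data point $x$ by choosing a uniform line and then, independently at each of its points, a uniform set of $k(k+1)/2$ queries. The indicator vector of such a set has mean $\frac{k+1}{2k}\mathbf 1$ and covariance $\frac14(I-\Pi)$, where $\Pi$ is the projection onto the constant vectors in $\R^{k^2}$. If $H$ is the point--line incidence matrix, then
\[
\Gamma=\E[xx^\top]=\frac{(k+1)^2}{4q^2}\,HH^\top\otimes\Pi+\frac1{4q}\,I\otimes(I-\Pi).
\]
Two distinct points share one of our lines if their first coordinates differ, and none otherwise. So the nonzero eigenvalues of $HH^\top$ are $q^2$, once, and $q$, with multiplicity $q^2-q$. Hence
\[
\tr\Gamma^{1/2}=\frac{k+1}2+\frac{(q^2-q)(k+1)}{2\sqrt q}+\frac{q^2(k^2-1)}{2\sqrt q}
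=\frac{k+1}{2\sqrt q}\,\big(kq^2-q+\sqrt q\big).
\]
By adding arbitrarily little independent noise we may assume that $\Sigma$ is invertible. Privacy implies $\tr(\Sigma^{-1}\Gamma)\le\mu^2$, so Cauchy--Schwarz gives $(\tr\Gamma^{1/2})^2\le\mu^2\tr\Sigma$. The error is $\tr\Sigma/N$, and the bound follows.
\end{proof}

\begin{theorem}\label{thm:gauss}
Let $d\to\infty$ with $\Delta/d\to\alpha\in[0,\infty]$. The ratio $\mu\,\sigma_\mu(d,\Delta)/\sqrt d$ tends to $1/2$ if $\alpha=0$, and to $1$ if $\alpha\ge1$. For $0<\alpha<1$,
\[
\frac12\Big(1+\frac1{\lceil\alpha^{-1/2}\rceil}\Big)-o(1)\le\frac{\mu\,\sigma_\mu(d,\Delta)}{\sqrt d}\le\frac{1+\sqrt\alpha}2+o(1).
\]
\end{theorem}

\begin{proof}
The upper bounds come from Lemma~\ref{lem:gauss-upper} and the standard Gaussian mechanism. For the lower bounds we use Lemma~\ref{lem:gauss-lower} and monotonicity in $d$ and $\Delta$. If $\alpha=0$, take $q=1$ and $k=\lfloor\sqrt d\rfloor$. Otherwise take $k=\max(1,\lceil\alpha^{-1/2}\rceil)$ and the largest prime $q\le\min(\Delta,d/k^2)$. By the prime number theorem, $q=(1-o(1))d/k^2$.
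\end{proof}

The case $q=1$ of Lemma~\ref{lem:gauss-lower} has no loss. So for a single group whose size is a perfect square, Lebeda's mechanism is exactly optimal among general Gaussian mechanisms, even if no estimate of the dataset size is wanted.

\subsection{Bounded density}\label{sec:density}

Let $\cF_{N,d}$ consist of all sets of $d$ out of $N$ queries. This is the Count problem of Joseph and Yu~\cite{JY}. For Gaussian noise, a contribution bound $d\ge N/2$ is almost useless compared with $d=N$~\cite{Leb}. Our tools give the leading constant for this family under pure privacy, where the corresponding threshold turns out to be $5N/16$.

\begin{theorem}\label{thm:density}
Fix $\eps>0$, and let $N\to\infty$ with $d/N\to\rho\in(0,1]$. For datasets of unbounded size, $\OPT_\eps(\cF_{N,d})=(u(\rho)+o(1))N^2/\eps^2$, where
\[
u(\rho)=\inf_{p\in\cP,\ \lambda\ge0}\big(\rho\lambda+\E_p(s-\lambda)_+\big)^2\Var(p).
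\]
We have $u(\rho)=1/12$ for $\rho\ge5/16$, and $u(\rho)<1/12$ for $\rho<5/16$.
\end{theorem}

\begin{proof}
For the upper bound use a single class. For either sign and every group $S$,
\[
\sum_{i\in S}(\pm s(z_i))_+\le d\lambda+\sum_{i=1}^N(\pm s(z_i)-\lambda)_+ .
\]
By the law of large numbers the load is at most $\lambda+\E_p(s-\lambda)_+/\rho+o(1)$. Now apply Corollary~\ref{cor:upper}.

For the lower bound, discard fewer than $m$ queries so that $N=mb+1$. This affects the bound only by a factor $1-o(1)$. We claim that every $w\ge0$ with $\sum_kw_k\le1$ and $\max_kw_k\le1/(m\rho)$ is coverable. Write down each element of $B_k$ consecutively $\lfloor w_k\sqrt d\rfloor$ times. Deal this list cyclically into $\lceil\max(b/\sqrt d,\sqrt d/(m\rho))\rceil=(1+o(1))b/\sqrt d$ sets. No set receives an element twice or receives more than $d$ elements, which proves the claim.

Take $p$ from Lemma~\ref{lem:extract}. The maximum of $\sum_kw_k(s_k)_+$ over these vectors is attained by a nondecreasing function of $s_k$, since we can fill the largest scores first and share equally among ties. By linear programming duality and part (ii), some $\lambda\ge0$ satisfies $\lambda+\frac1{m\rho}\sum_{k=1}^m(s_k-\lambda)_+\le1$. Hence $u(\rho)\le\rho^2\Var(p)$. Part (i) with $m\to\infty$ gives the lower bound.

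The choice $\lambda=0$ shows that $u(\rho)\le v(0)=1/12$. For the uniform reference in Lemma~\ref{lem:reference} we have $0\le3g(W)\le1$ and $\E[3g(W)]=5/16$. So for $\rho\ge5/16$,
\[
\rho\lambda+\E_p(s-\lambda)_+\ge\E[3g(W)s(Z)]\ge\frac1{\sqrt{12\Var(p)}},
\]
and $u(\rho)=1/12$. For $\rho<5/16$ take $p(z)\propto e^{-\lambda|z|-B(|z|-1)_+}$ and let $B\to\infty$. The variance tends to $\frac13-\frac\lambda{12}+O(\lambda^2)$. The term $\E_p(s-\lambda)_+$ tends to $\lambda/(2(e^\lambda-1))=\frac12-\frac\lambda4+O(\lambda^2)$. Thus $12u(\rho)\le1+(4\rho-\frac54)\lambda+O(\lambda^2)$, which is below $1$ for small $\lambda>0$.
\end{proof}

\section{Related work}\label{sec:related}

The closest work is that of Lebeda~\cite{Leb}, who introduced the grouped setting and proved Lemma~\ref{lem:gauss-upper} for $\Delta=1$. Joseph and Yu~\cite{JY} found the optimal Gaussian covariance for the Count problem when $d\le N/2$. Lebeda and Retschmeier~\cite{LR} used a shared Gaussian sample for sparse histograms. None of these papers bounds the error in terms of the overlap.

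Under pure privacy, Hardt and Talwar~\cite{HT} and Bhaskara et al.~\cite{BDKT} determine the optimal error of any linear workload up to polylogarithmic factors. Those results cannot distinguish between the constants in Theorem~\ref{thm:main}. Their basic tool is the $K$-norm mechanism. Its best norm comes from the convex hull of the sensitivity space~\cite{AS}, and Joseph and Yu sample it efficiently for the Count problem. This mechanism does not attain our bound even for one group. There its density is proportional to $\exp(-\eps\,\mathrm{range}(0,z_1,\dots,z_d))$. That is the law of $(R(U_i-U_0))_{i\le d}$ for independent uniform $U_0,\dots,U_d\in[0,1]$ and a Gamma variable $R$ with shape $d+2$ and rate $\eps$. Its variance is $(d+2)(d+3)/(6\eps^2)$, about twice the optimum.

For one group, the upper bound $(1+o(1))d^2/(12\eps^2)$ already follows by combining Lebeda's centering with the $\ell_\infty$ mechanism of Steinke and Ullman~\cite{SU}, and we do not claim it as new. That combination releases the number of data points in each group, and these errors add up when groups overlap. Algorithm~\ref{alg:pure} releases no such numbers. Geng and Viswanath~\cite{GV} found the exactly optimal noise for a single query. Sharp constants for additive noise with $\ell_2$ sensitivity in high dimension appear in~\cite{DSZ,WBP}, under Gaussian and approximate privacy.

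Several of our techniques have precedents. Enforcing pure privacy with an envelope of densities is related to the extension theorem of Borgs et al.~\cite{BCSZ} and to the query release mechanism of Fitzsimons~\cite{Fit}. The quantity $\kappa_c$ is the entropic value-at-risk~\cite{AJ} of $s_+$. The map in Lemma~\ref{lem:extract} is in the spirit of transport proofs of the Brunn--Minkowski inequality, and the function $g'$ in Lemma~\ref{lem:reference} is the Stein kernel of $W$. The trace bound in Lemma~\ref{lem:gauss-lower} is the standard dual bound for Gaussian noise~\cite{LM,NT}. It is known that point--line incidence matrices have large factorization norm (see~\cite{BHT}), which is the case $k=1$. The case $q=1$ parallels the extremal case of the Koolen--Moulton bound on graph energy~\cite{KM}.

\section{Conclusion and future work}\label{sec:conclusion}

For the worst arrangement of groups, correlated noise improves on the Laplace mechanism until the overlap reaches $e^{(2-\gamma+o(1))d}$. Correlated Gaussian noise improves on the standard Gaussian mechanism only until the overlap reaches $(1+o(1))d$.

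Several questions remain. It would be useful to sample the noise of Algorithm~\ref{alg:pure} efficiently for implicitly given families such as walks. Our upper bound for pure privacy controls the average variance, and we do not know whether the same constant can be attained for every query at once. Our lower bounds for pure privacy use large datasets, so a bound on the dataset size may allow smaller constants. Finally, Theorem~\ref{thm:gauss} leaves a gap when $0<\alpha<1$ and $1/\alpha$ is not a perfect square.

\end{document}
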